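# On the Solvability of Nonconvex Vector Optimization Problems with Variable Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the vector optimization problems that have a generalized weakly efficient solution for every variable ordering cone which contains the nonnegative orthant and satisfies the closed-graph condition and a weak form of the coercivity condition of Ansari and Yao. For lower semicontinuous objectives on a metric space, the criterion is a Jensen inequality with continuously varying coefficients. For objectives with compact sublevel sets, it suffices that the solution graph of the weighted sums project essentially onto the simplex of weights. This topological condition is also necessary for two objectives and under a nondegeneracy assumption, but not in general. As an application, we obtain existence theorems for continuous nonconvex objectives with compact sublevel sets under a local descent condition.

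**Key Words.** Vector optimization problems, variable ordering cones, generalized solutions, variational-like inequalities, invex functions, essential maps.

## 1. Introduction and Preliminaries

When the ordering cone is fixed, a vector optimization problem (VOP) has weakly efficient solutions under semicontinuity and coercivity alone; see Ref. 1. This is no longer true when the cone depends on the unknown. For that case, Lee, Kim, and Kuk (Ref. 2) and Ansari and Yao (Ref. 3) obtained existence theorems from vector variational-like inequalities, assuming invexity with respect to (wrt) a suitably restricted kernel $\eta$. The variational-like approach was continued, again under generalized convexity assumptions, in Refs. 4–5. Variable orderings are treated systematically in Refs. 6–7, and Ref. 8 gives abstract solvability criteria for a single variational relation. As far as we know, the objectives for which existence holds for all the cones of Ref. 3 have not been characterized.

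In this paper, we replace the hypotheses of the existence theorem of Ref. 3 on the feasible set, the objectives, and the kernel by one condition which, for lower semicontinuous objectives, is necessary and sufficient (Theorem 2.1). For objectives with compact sublevel sets, we relate this condition to a homotopy property of the weighted-sum problems (Theorem 2.2). We then verify that property from local information (Theorem 3.1). A related topological idea appears in Ref. 9, where a continuous choice of optimizers of the Lagrangian is shown to force hidden convexity. Our condition can hold when the weighted sums admit no continuous choice of minimizers.

Throughout, $(X,d)$ is a nonempty metric space, $l\ge2$, and $f=(f_1,\dots,f_l):X\to\mathbb R^l$ has lower semicontinuous (lsc) components. Inequalities between vectors are componentwise, $e_1,\dots,e_l$ are the unit vectors, and $e=e_1+\dots+e_l$. We put
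$$\Delta=\operatorname{conv}\{e_1,\dots,e_l\},\qquad f_\lambda=\langle\lambda,f\rangle,\quad\lambda\in\Delta.$$
The weights with a zero component form $\partial\Delta$, and the others form $\operatorname{ri}\Delta$.

A family $\{C(x):x\in X\}$ of convex cones is called *admissible* iff $\mathbb R^l_+\subseteq C(x)\ne\mathbb R^l$ for all $x$ and the map $x\mapsto\mathbb R^l\setminus\operatorname{int}C(x)$ has a closed graph. Then
$$\operatorname{int}C(x)+\mathbb R^l_+\subseteq\operatorname{int}C(x),\qquad 0\notin\operatorname{int}C(x).\tag{1}$$
A point $y\in X$ is a *generalized weakly efficient solution*, or briefly a solution, of VOP iff
$$f(y)-f(x)\notin\operatorname{int}C(y),\qquad\forall x\in X.$$
The family is *coercive* iff there are nonempty compact sets $B,D\subseteq X$ such that
$$\forall z\in X\setminus D,\ \exists x\in B:\quad f(z)-f(x)\in\operatorname{int}C(z).\tag{2}$$
We call $f$ *universally solvable* iff VOP has a solution for every admissible coercive family.

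Each continuous $k:X\to\Delta$ defines an admissible family of halfspaces,
$$C_k(x)=\{v\in\mathbb R^l:\langle k(x),v\rangle\ge0\}.$$
For this family, $y$ is a solution iff it minimizes $f_{k(y)}$ on $X$.

Given $\eta:X\times X\to\mathbb R^l$, let
$$\partial^\eta f_i(z)=\{\xi:f_i(x)-f_i(z)\ge\langle\xi,\eta(x,z)\rangle,\ \forall x\in X\}.$$
The function $f_i$ is *subinvex* wrt $\eta$ iff all these sets are nonempty. For $\zeta\in\partial^\eta f(x):=\prod_i\partial^\eta f_i(x)$, we write $\langle\zeta,v\rangle$ for the vector with components $\langle\zeta_i,v\rangle$. The Minty vector variational-like inequality (MVVLI) asks for $y\in X$ such that
$$\langle\zeta,\eta(y,x)\rangle\notin\operatorname{int}C(y),\qquad\forall x\in X,\ \forall\zeta\in\partial^\eta f(x).$$
The coercivity condition of Ref. 3 requires nonempty compact sets $B,D\subseteq X$ with
$$\forall z\in X\setminus D,\ \exists x\in B,\ \exists\zeta\in\partial^\eta f(x):\quad\langle\zeta,\eta(z,x)\rangle\in\operatorname{int}C(z).\tag{3}$$
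Since $f(z)-f(x)\ge\langle\zeta,\eta(z,x)\rangle$, it follows from (1) that (3) implies (2), and that every solution of VOP solves MVVLI.

**Theorem 1.1.** See Ref. 3, Theorem 3.1. Suppose that $X\subseteq\mathbb R^l$ is convex and that each $f_i$ is subinvex wrt an open map $\eta$ which is continuous in its first argument, is affine in its second, and satisfies $\eta(x,z)=-\eta(z,x)$. Then VOP has a solution for every admissible family satisfying (3) with $B$ convex.

These hypotheses are more restrictive than they appear. The next observation is in the spirit of Ref. 10.

**Proposition 1.1.** Under the hypotheses of Theorem 1.1, each $f_i$ is automatically convex and lsc on $X$.

**Proof.** Choose $\xi_z\in\partial^\eta f_i(z)$ for each $z$. Since $\eta(x,x)=0$,
$$f_i(x)=\max_{z\in X}\{f_i(z)+\langle\xi_z,\eta(x,z)\rangle\}.$$
The map $x\mapsto\eta(x,z)=-\eta(z,x)$ is continuous and affine, which gives the assertion. □

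A continuous map $\varphi:Y\to\Delta$ on a metric space $Y$ is *essential* iff no continuous $\beta:Y\to\partial\Delta$ agrees with $\varphi$ on $\varphi^{-1}(\partial\Delta)$. This notion is classical. Its application to the projection of a solution graph is familiar from game theory (Refs. 11–12).

**Proposition 1.2.** See Ref. 13. The map $\varphi$ is essential iff, for every continuous $g:Y\to\Delta$, there is $y\in Y$ with $g(y)=\varphi(y)$.

**Proof.** Identify $(\Delta,\partial\Delta)$ with the Euclidean unit ball and its boundary. If $g$ never agrees with $\varphi$, let $\beta(y)$ be the last point of the ball on the ray from $g(y)$ through $\varphi(y)$. This map shows that $\varphi$ is not essential. Conversely, if $\beta$ is as in the definition, then $g=-\beta$ never agrees with $\varphi$. □

**Theorem 1.2.** See Ref. 14. Let $S$ be a compact metric space, and let $\Lambda:S\rightrightarrows\Delta$ have a closed graph and nonempty convex values. Then every neighborhood of the graph of $\Lambda$ contains the graph of a continuous map $S\to\Delta$.

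By the Tietze theorem, a continuous map from a closed subset of a metric space into $\Delta$ extends continuously to the whole space. We use this without further comment.

## 2. Necessary and Sufficient Conditions for Solvability

We call $f$ *continuously convexlike* iff, for every nonempty compact $B\subseteq X$ and every continuous map $p:X\to\operatorname{conv}f(B)$, there is $z\in X$ with
$$f(z)\le p(z).$$
If only constant maps $p$ are allowed, this is the convexlikeness of Fan (Ref. 15), that is, the convexity of $f(X)+\mathbb R^l_+$. The first proof below uses the partition-of-unity argument of Browder (Ref. 16).

**Proposition 2.1.** If $f$ is continuously convexlike, then it is universally solvable.

**Proof.** Suppose that an admissible family satisfies (2) and that VOP has no solution. Then the sets
$$U_x=\{z\in X:f(z)-f(x)\in\operatorname{int}C(z)\},\qquad x\in X,$$
cover $X$.

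These sets are open. Indeed, if $z\in U_x$, then $v=f(z)-f(x)-\varepsilon e$ lies in $\operatorname{int}C(z)$ for some $\varepsilon>0$. For $z'$ near $z$, admissibility gives $v\in\operatorname{int}C(z')$, and lower semicontinuity gives $f(z')-f(x)\ge v$. Hence $z'\in U_x$ by (1).

Choose a finite set $F$ such that the $U_x$, $x\in F$, cover $D$, and put $B'=B\cup F$. By (2), the $U_x$, $x\in B'$, cover $X$. Let $\{\alpha_x\}_{x\in B'}$ be a locally finite partition of unity subordinate to this cover, and define
$$p(z)=\sum_{x\in B'}\alpha_x(z)f(x).$$
Then $p:X\to\operatorname{conv}f(B')$ is continuous. Since $\operatorname{int}C(z)$ is convex, it contains $f(z)-p(z)$ for every $z$. By (1), the inequality $f(z)\le p(z)$ never holds, a contradiction. □

**Proposition 2.2.** If VOP has a solution for every coercive family of the form $C_k$, then $f$ is continuously convexlike.

**Proof.** Suppose that the definition fails for $B$ and $p$. Then the open sets $O_i=\{z:f_i(z)>p_i(z)\}$ cover $X$. Let $k=(k_1,\dots,k_l)$ be a partition of unity with $k_i=0$ outside $O_i$. We have
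$$\langle k(z),f(z)-p(z)\rangle>0,\qquad\forall z\in X.$$
As $p(z)\in\operatorname{conv}f(B)$, for each $z$ there is $x\in B$ with $\langle k(z),f(z)-f(x)\rangle>0$. Thus $C_k$ is coercive, and VOP has no solution for it. □

These two propositions lead to the first main result.

**Theorem 2.1.** For a map $f$ with lsc components on a metric space $X$, the following statements are equivalent:

(a) $f$ is universally solvable;

(b) VOP has a solution for every coercive family of halfspaces $C_k$;

(c) $f$ is continuously convexlike;

(d) MVVLI has a solution for every $\eta$ wrt which all $f_i$ are subinvex and every admissible family satisfying (3).

**Proof.** Propositions 2.1 and 2.2 give the equivalence of (a), (b), and (c). The remark following (3) shows that (a) implies (d).

For the converse, take $\eta(x,z)=f(x)-f(z)$. Then $e_i\in\partial^\eta f_i(x)$ for all $i$ and $x$. With $\zeta=(e_1,\dots,e_l)$, we see that (2) implies (3) and that every solution of MVVLI solves VOP. □

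Theorem 1.1 is a special case. By Proposition 1.1, its objectives are convex and lsc. Given $B$ and $p$, the set $Z=\operatorname{conv}B\subseteq X$ is compact, and the map
$$z\mapsto\{x\in Z:f(x)\le p(z)\},\qquad z\in Z,$$
has a closed graph and nonempty convex values. The Kakutani theorem gives (c).

When the problem is posed in the outcome space, the criterion becomes geometric.

**Corollary 2.1.** Let $X\subseteq\mathbb R^l$ be compact, and let $f(x)=x$. Then $f$ is universally solvable iff $X+\mathbb R^l_+$ is convex.

**Proof.** Necessity follows from (c) with constant maps $p$.

For sufficiency, extend a given continuous $k:X\to\Delta$ to $Z=\operatorname{conv}X$. For $\theta\in(0,1)$, the Kakutani theorem gives $z_\theta\in Z$ which minimizes
$$\langle(1-\theta)k(z_\theta)+\theta e/l,\cdot\rangle$$
on $Z$. By hypothesis, $z_\theta\ge x$ for some $x\in X$. The weights are positive, so $z_\theta=x\in X$. A cluster point $y\in X$ of $z_\theta$ as $\theta\to0$ minimizes $f_{k(y)}$. Hence (b) holds. □

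For general $f$, the outcome set does not decide solvability; see Example 2.1 below. To identify what else is involved, we assume for the rest of this section:

**(A1)** The sets $\{x\in X:f_i(x)\le c\}$ are compact for all $i$ and all $c\in\mathbb R$.

Every admissible family is then coercive: take any $x_0\in X$, $B=\{x_0\}$, and $D=\bigcup_i\{f_i\le f_i(x_0)\}$. Define
$$\Gamma=\{(x,\lambda)\in X\times\Delta:x\text{ minimizes }f_\lambda\},\qquad\Pi(x,\lambda)=\lambda.$$
The function $(x,\lambda)\mapsto f_\lambda(x)$ is lsc and $\Gamma\subseteq D\times\Delta$, so $\Gamma$ is compact. Its projection $S$ to $X$ is compact as well. For $x\in S$, the set $\Lambda(x)=\{\lambda:(x,\lambda)\in\Gamma\}$ is nonempty and convex. By Theorem 2.1, $f$ is universally solvable iff
$$\text{the graph of every continuous }k:X\to\Delta\text{ meets }\Gamma.\tag{4}$$

We call $f$ *stably solvable* iff $(x,t)\mapsto f(x)+h(t)$ is universally solvable on $X\times T$ whenever $T$ is a nonempty compact convex subset of a Euclidean space and $h:T\to\mathbb R^l$ has continuous convex components. Such a sum again satisfies (A1). We shall need the identity
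$$\sum_i\lambda_i\|t-e_i\|^2=\|t-\lambda\|^2+1-\|\lambda\|^2,\qquad t,\lambda\in\Delta.\tag{5}$$

**Proposition 2.3.** Under (A1), $f$ is stably solvable iff $\Pi:\Gamma\to\Delta$ is essential.

**Proof.** Let $\Pi$ be essential, and let $T$, $h$, and a continuous $k:X\times T\to\Delta$ be given. For $\varepsilon>0$, the unique minimizer $s_\varepsilon(\lambda)$ of $h_\lambda+\varepsilon\|\cdot\|^2$ on $T$ is continuous in $\lambda$. Proposition 1.2 gives $(x_\varepsilon,\lambda_\varepsilon)\in\Gamma$ with
$$k(x_\varepsilon,s_\varepsilon(\lambda_\varepsilon))=\lambda_\varepsilon.$$
Let $(x,\lambda,t)$ be a cluster point of $(x_\varepsilon,\lambda_\varepsilon,s_\varepsilon(\lambda_\varepsilon))$ as $\varepsilon\to0$. Then $x$ minimizes $f_\lambda$, $t$ minimizes $h_\lambda$, and $k(x,t)=\lambda$. This is (4) for the sum.

Conversely, let $f$ be stably solvable, and let $g:\Gamma\to\Delta$ be continuous. Take $T=\Delta$ and $h_i(t)=\|t-e_i\|^2$, and extend $g$ to $k:X\times T\to\Delta$. Let $(x,t)$ be a solution of the sum problem for $C_k$, and put $\lambda=k(x,t)$. Then $(x,\lambda)\in\Gamma$, and $t=\lambda$ by (5). Hence $g(x,\lambda)=\Pi(x,\lambda)$, and Proposition 1.2 applies. □

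The auxiliary variable is unnecessary under the following nondegeneracy assumption:

**(A2)** No set $\Lambda(x)$ meets both $\partial\Delta$ and $\operatorname{ri}\Delta$.

For instance, (A2) holds if $X$ is open in $\mathbb R^n$ and $f$ is differentiable with Jacobian of rank at least $l-1$ on $S$, because each $\Lambda(x)$ is then a singleton.

**Proposition 2.4.** Assume (A1), and let either $l=2$ or (A2) hold. If $f$ is universally solvable, then $\Pi$ is essential.

**Proof.** Suppose that a continuous $\beta:\Gamma\to\partial\Delta$ agrees with $\Pi$ on $\Pi^{-1}(\partial\Delta)$. For $\lambda\in\partial\Delta$, let $\alpha(\lambda)$ be the other endpoint of the chord of $\Delta$ through $\lambda$ and $e/l$. The map $g=\alpha\circ\beta$ is continuous. We claim that
$$g(x,\lambda)\notin\Lambda(x),\qquad\forall(x,\lambda)\in\Gamma.\tag{6}$$

Suppose instead that $\nu=g(x,\lambda)\in\Lambda(x)$, and note that $\nu\in\partial\Delta$. Under (A2), we get $\Lambda(x)\subseteq\partial\Delta$, so that $\nu=\alpha(\lambda)$. The convex set $\Lambda(x)$ then contains $e/l$, which is impossible. If $l=2$, then $\partial\Delta$ has two points, so $\beta(x,\cdot)$ is constant on the interval $\Lambda(x)$. Hence $\beta(x,\lambda)=\beta(x,\nu)=\nu$ and $\alpha(\nu)=\nu$, which is again impossible. This proves (6).

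Extend $g$ to a continuous map $X\times\Delta\to\Delta$. By (6), the open set
$$\Omega=\{(x,\lambda):(x,g(x,\lambda))\notin\Gamma\}$$
contains $\Gamma$. Theorem 1.2 gives a continuous $j:S\to\Delta$ with graph in $\Omega$. Extend $j$ to $X$, and put $k(x)=g(x,j(x))$. Then $(x,k(x))\notin\Gamma$ for $x\in S$ by construction, and for $x\notin S$ trivially. This contradicts (4). □

Propositions 2.3 and 2.4 yield the second main result.

**Theorem 2.2.** Let $f$ satisfy (A1), and consider the statements:

(i) $\Pi:\Gamma\to\Delta$ is essential;

(ii) $f$ is stably solvable;

(iii) VOP has a generalized weakly efficient solution for every admissible family.

Then (i) and (ii) are equivalent and imply (iii). If $l=2$ or (A2) holds, all three are equivalent.

**Corollary 2.2.** Let $l=2$, and assume (A1). Then $f$ is universally solvable iff some connected subset of $S$ contains a minimizer of $f_1$ and a minimizer of $f_2$.

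**Proof.** A continuous map $\Gamma\to\{e_1,e_2\}$ is constant on each $\{x\}\times\Lambda(x)$, so it factors through the quotient map $\Gamma\to S$. Thus $\Pi$ fails to be essential iff $S$ is the union of two disjoint closed sets containing $\arg\min f_1$ and $\arg\min f_2$, respectively. In a compact metric space, two closed sets can be separated in this way iff no connected set meets both. □

Every continuous surjection $\varphi$ from a compact metric space $X$ onto $\Delta$ arises as a projection $\Pi$. Indeed, put
$$f_i(x)=\|\varphi(x)-e_i\|^2,\qquad i=1,\dots,l.\tag{7}$$
By (5), $\Gamma$ is the graph of $\varphi$, so (A2) holds. Hence (7) is universally solvable iff $\varphi$ is essential. For the homotopy groups used below, see Ref. 17.

**Example 2.1.** Let $l=4$, let $X$ be the closed unit ball of $\mathbb R^4$, and let $\omega:\mathbb S^3\to\partial\Delta\cong\mathbb S^2$ be a continuous surjection. Define $f$ by (7), where
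$$\varphi(\theta v)=(1-\theta)e/4+\theta\omega(v),\qquad\theta\in[0,1],\ v\in\mathbb S^3.$$
Then $f$ is universally solvable iff $[\omega]\ne0$ in $\pi_3(\mathbb S^2)=\mathbb Z$. The set $f(X)$ is the same for all $\omega$ and is the outcome set of a convex problem, so convexlikeness is not sufficient.

For no $\omega$ can a minimizer of $f_\lambda$ be chosen continuously in $\lambda$. Such a choice would give a right inverse of $\omega$, contrary to $\pi_2(\mathbb S^3)=0$.

**Example 2.2.** Assumption (A2) cannot be deleted from Theorem 2.2. In Example 2.1, let $[\omega]$ be twice a generator, and add the objective $f_5=0$. This does not affect condition (c) of Theorem 2.1, so (iii) holds.

The new graph $\Gamma$ is homeomorphic to the 5-ball $X\times[0,1]$, with
$$\Pi(x,t)=((1-t)\varphi(x),t).$$
The preimage of the boundary of the new simplex is the boundary $\mathbb S^4$ of this ball. The hemisphere $X\times\{0\}$ is mapped into the facet $\lambda_5=0$, and the other hemisphere into the union of the remaining facets. On the equator, the map is $\omega$.

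The boundary map is therefore homotopic to the suspension of $\omega$. Its class is twice an element of $\pi_4(\mathbb S^3)=\mathbb Z/2$, hence zero. Thus it extends over the ball, and (i) fails.

The next result shows that no criterion for universal solvability can be tested algorithmically in general.

**Corollary 2.3.** No algorithm decides universal solvability for four continuous piecewise quadratic objectives with rational coefficients on a finite simplicial complex.

**Proof.** By Theorem 1.1(a) of Ref. 18, no algorithm decides, for finite complexes $A\subseteq K$ and a simplicial map $\omega:A\to\mathbb S^2$, whether $\omega$ extends continuously to $K$. After composition with a fixed simplicial homotopy equivalence, we may take the target to be $\partial\Delta$, with $l=4$.

Define $\varphi$ affinely on the simplices of the barycentric subdivision of $K$, with $\varphi=\omega$ at the vertices in $A$ and $\varphi=e/4$ at the others. Then $\varphi^{-1}(\partial\Delta)=A$ and $\varphi|_A=\omega$.

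To make $\varphi$ surjective, add as separate components the tetrahedra of the barycentric subdivision of $\Delta$, each mapped by inclusion. Each of them misses a point of $\operatorname{ri}\Delta$, so radial projection shows that $\varphi$ is not essential on it. Hence (7) is universally solvable on the enlarged complex iff $\omega$ does not extend to $K$. □

## 3. Existence Results for Nonconvex Vector Optimization Problems

We now derive the essentiality of $\Pi$ from local conditions. Let $g:X\to\mathbb R$ be continuous, and let $z\in X$.

The point $z$ is *regular* for $g$ iff there are a neighborhood $U$ of $z$, numbers $\sigma>0$ and $\tau\in(0,1]$, and a continuous $\Phi:U\times[0,\tau]\to X$ with
$$d(\Phi(x,t),x)\le t,\qquad g(\Phi(x,t))\le g(x)-\sigma t.$$
This says that the weak slope of Degiovanni and Marzocchi (Ref. 19) is positive at $z$.

The point $z$ is an *$m$-saddle* for $g$ iff there are such $U,\sigma,\tau$ and a continuous $\Phi:U\times\{w\in\mathbb R^m:\|w\|\le\tau\}\to X$ such that, for each $x\in U$,
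$$d(\Phi(x,w),x)\le\|w\|\quad\text{and}\quad w\mapsto g(\Phi(x,w))+\sigma\|w\|^2\ \text{is concave}.$$
If $g$ is of class $C^2$ on $\mathbb R^n$ and its Hessian at $z$ has at least $m$ negative eigenvalues, then $z$ is an $m$-saddle: translate along the corresponding eigenvectors.

The next two propositions are metric versions of the general-position and deformation arguments of Morse theory. We write $Q=[0,1]^q$, where $q\ge0$.

**Proposition 3.1.** Let $z$ be regular or an $m$-saddle, with data $U,\sigma,\tau$, and let $q<m$. Suppose that $U$ contains the closed ball of radius $r$ about $z$. Let $s:Q\to X$ and $t:Q\to[0,\tau]$ be continuous, with $t(u)=0$ whenever $d(s(u),z)\ge r$. Then, for every $\rho>0$, there is a homotopy $s_\theta:Q\to X$, $0\le\theta\le1$, such that
$$d(s_\theta(u),s(u))\le\theta t(u),\qquad g(s_\theta(u))\le g(s(u))-\sigma\theta^2t(u)^2+\rho.$$

**Proof.** It suffices to define $s_\theta$ on the compact set $A=\{u:d(s(u),z)\le r\}$ and to put $s_\theta=s$ elsewhere. If $z$ is regular, take $s_\theta(u)=\Phi(s(u),\theta t(u))$.

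If $z$ is an $m$-saddle, put
$$\psi_u(w)=g(\Phi(s(u),w))+\sigma\|w\|^2.$$
Each $\psi_u$ has a supergradient at $0$. Uniform continuity and a partition of unity give a continuous $\xi_0:A\to\mathbb R^m$ with
$$\psi_u(w)\le g(s(u))+\langle\xi_0(u),w\rangle+\rho/2,\qquad u\in A,\ \|w\|\le\tau.$$

Approximate $\xi_0$ within $\rho/4$ by a polynomial map. Its image has measure zero, because $q<m$. Subtracting a vector of norm less than $\rho/4$ which lies outside this image, we obtain a continuous nowhere vanishing map $\xi$ with
$$\psi_u(w)\le g(s(u))+\langle\xi(u),w\rangle+\rho.$$
Now take $s_\theta(u)=\Phi\big(s(u),-\theta t(u)\xi(u)/\|\xi(u)\|\big)$. □

**Proposition 3.2.** Let $a<b$, let $\{g\le b\}$ be compact, and let every point with $a\le g<b$ be regular or an $m$-saddle. If $q<m$, then every continuous $s:Q\to\{g<b\}$ with $s(\partial Q)\subseteq\{g<a\}$ is homotopic, within $\{g<b\}$ and relative to $\partial Q$, to a map into $\{g<a\}$.

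**Proof.** Let $c<b$ be the infimum of $\max_Q g\circ s'$ over the maps $s'$ in this homotopy class, and suppose that $c\ge a$. Fix $a_0<a$ with $g\circ s\le a_0$ on $\partial Q$.

Write $N(z,r)$ for the open ball of radius $r$ about $z$. Cover the nonempty compact set $\{g=c\}$ by balls $N(z_j,r_j)$, $j=1,\dots,n$, centered in it. We take $r_j$ so small that the closed ball of radius $3r_j$ lies in $\{g>a_0\}$ and in the neighborhood $U$ belonging to $z_j$. Choose $\sigma,\tau$ valid for all $z_j$, with $n\tau<\min_j r_j$. By compactness, there is $\varepsilon>0$ such that
$$2\varepsilon<\min\{\sigma\tau^2,b-c\},\qquad\{|g-c|\le\varepsilon\}\subseteq\bigcup_jN(z_j,r_j).$$

Let $\chi_j:X\to[0,1]$ be continuous, equal to $1$ on $N(z_j,2r_j)$ and to $0$ outside $N(z_j,3r_j)$. Take $s^0$ in the class with $\max g\circ s^0<c+\varepsilon$. For $j=1,\dots,n$, deform $s^{j-1}$ to $s^j$ by Proposition 3.1 at $z_j$, with
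$$t=\tau\,\chi_j\circ s^{j-1},\qquad\rho=\varepsilon/n.$$
These homotopies fix $\partial Q$ and stay below the level $c+2\varepsilon<b$.

If $g(s^0(u))<c-\varepsilon$, then $g(s^n(u))<c$. Otherwise, $s^0(u)\in N(z_j,r_j)$ for some $j$. Each step moves a point by at most $\tau$, so $s^{j-1}(u)\in N(z_j,2r_j)$. Consequently,
$$g(s^n(u))<c+2\varepsilon-\sigma\tau^2<c.$$
Thus $\max g\circ s^n<c$, contrary to the definition of $c$. □

Under (A1), put $G(\lambda,x)=f_\lambda(x)-\min_Xf_\lambda$. Our local assumption concerns only nearly optimal points:

**(A3)** The map $f$ is continuous, and there is $\gamma>0$ such that, for every $\lambda\in\operatorname{ri}\Delta$, each $z$ with $0<G(\lambda,z)<\gamma$ is regular or an $(l-1)$-saddle for $f_\lambda$.

**Proposition 3.3.** Under (A1) and (A3), for every $\varepsilon>0$ there is a continuous $s:\Delta\to X$ with $G(\lambda,s(\lambda))<\varepsilon$ for all $\lambda\in\Delta$.

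**Proof.** Fix $x_0\in X$. The compact set $Z=\bigcup_i\{f_i\le f_i(x_0)+\gamma\}$ contains every $x$ such that $G(\lambda,x)\le\gamma$ for some $\lambda$. Since $f$ is bounded on $Z$, there is $L$ with
$$|G(\lambda,x)-G(\lambda',x)|\le L\|\lambda-\lambda'\|,\qquad x\in Z,\ \lambda,\lambda'\in\Delta.\tag{8}$$
Given a continuous $\lambda:Q\to\operatorname{ri}\Delta$, call a continuous $s:Q\to X$ an *$\varepsilon$-lift* of $\lambda$ iff $G(\lambda(u),s(u))<\varepsilon$ on $Q$. We may assume that $3\varepsilon<\gamma$.

*Step 1. If $q\le l-2$, every $2\varepsilon$-lift is homotopic through $2\varepsilon$-lifts to an $\varepsilon$-lift.*

We use induction over skeleta, as in the approximation theory of multivalued maps (Ref. 20). The given map $s$ is an $\varepsilon_0$-lift for some $\varepsilon_0\in(0,2\varepsilon)$. Choose $\kappa>0$ with
$$(2q+2)\kappa<\min\{\varepsilon,2\varepsilon-\varepsilon_0\}.$$
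Subdivide $Q$ into cubes on each of which $L\|\lambda(u)-\lambda(u')\|<\kappa$. For $j=0,\dots,q$, we construct a homotopy $H$ starting at $s$ over the $j$-skeleton, with
$$G(\lambda(u),H(u,\theta))<\varepsilon_0+(2j+2)\kappa,\qquad G(\lambda(u),H(u,1))<(2j+2)\kappa.\tag{9}$$

Let $F$ be a $j$-cell, fix $u_F\in F$, and put
$$g=G(\lambda(u_F),\cdot),\qquad a=(2j+1)\kappa,\qquad b=\varepsilon_0+a<\gamma.$$
The map $H$ is already prescribed on
$$J=(F\times\{0\})\cup(\partial F\times[0,1]),$$
which is a $j$-cell with boundary $\partial F\times\{1\}$. This boundary is empty if $j=0$. By (8) and the induction hypothesis, $g\circ H<b$ on $J$ and $g\circ H<a$ on $\partial J$.

Apply Proposition 3.2 to $H|_J$ with $m=l-1$. The prism $F\times[0,1]$ is a ball bounded by the two cells $J$ and $F\times\{1\}$. The resulting homotopy relative to $\partial J$ therefore extends $H$ over the prism, with $g\circ H<b$ throughout and $g\circ H<a$ on $F\times\{1\}$. By (8), this gives (9). The case $j=q$ proves Step 1.

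*Step 2. If $q\le l-1$, every continuous $\lambda:Q\to\operatorname{ri}\Delta$ has $\varepsilon$-lifts for all $\varepsilon>0$.*

This is clear for $q=0$. Assume it for some $q\le l-2$, and consider $\lambda:Q\times[0,1]\to\operatorname{ri}\Delta$. Choose $n$ such that
$$L\|\lambda(u,t)-\lambda(u,t')\|<\varepsilon\qquad\text{whenever }|t-t'|\le1/n.$$
Start with an $\varepsilon$-lift $s_0$ of $\lambda(\cdot,0)$. By (8), an $\varepsilon$-lift $s_j$ of $\lambda(\cdot,j/n)$ is a $2\varepsilon$-lift of $\lambda(\cdot,(j+1)/n)$. Step 1 deforms it to an $\varepsilon$-lift $s_{j+1}$ of the latter map. Run this homotopy over the interval $[j/n,(j+1)/n]$.

By (8), the concatenation is a $3\varepsilon$-lift of $\lambda$. Since $\varepsilon$ is arbitrary, Step 2 follows.

Finally, $\Delta$ is homeomorphic to $[0,1]^{l-1}$. Apply Step 2, with $\varepsilon/2$, to the map $\lambda\mapsto(1-\theta)\lambda+\theta e/l$. For small $\theta>0$, inequality (8) gives the assertion. □

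**Theorem 3.1.** Let $X$ be a metric space, and let $f$ satisfy (A1) and (A3). Then $f$ is stably solvable. In particular, VOP has a generalized weakly efficient solution for every admissible family.

**Proof.** Let $g:\Gamma\to\Delta$ be continuous, and extend it to $X\times\Delta$. Let $s_n$ be given by Proposition 3.3 with $\varepsilon=1/n$. By the Brouwer theorem, there is $\lambda_n\in\Delta$ with
$$\lambda_n=g(s_n(\lambda_n),\lambda_n).$$
For large $n$, the points $s_n(\lambda_n)$ lie in the compact set $Z$ used above. A cluster point $(x,\lambda)$ of $(s_n(\lambda_n),\lambda_n)$ satisfies $G(\lambda,x)=0$ and $g(x,\lambda)=\lambda$. By Proposition 1.2, $\Pi$ is essential, and Theorem 2.2 applies. □

We return to invex functions. Let $f_i^\circ$ and $T_X$ denote the Clarke directional derivative and tangent cone (Ref. 21). A closed set $X\subseteq\mathbb R^n$ is a *local Lipschitz retract* iff each $z\in X$ has a neighborhood $O$ in $\mathbb R^n$ and a Lipschitz map $R:O\to X$ fixing $X\cap O$. Closed convex sets and closed $C^1$ submanifolds are examples.

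**Corollary 3.1.** Let $X$ be a local Lipschitz retract, and let the $f_i$ be locally Lipschitz on $\mathbb R^n$ and satisfy (A1) on $X$. Suppose that, for all $x,z\in X$, there is $\eta(x,z)\in T_X(z)$ with
$$f_i(x)-f_i(z)\ge f_i^\circ(z;\eta(x,z)),\qquad i=1,\dots,l.$$
Then VOP has a generalized weakly efficient solution for every admissible family.

**Proof.** Let $G(\lambda,z)>0$, let $\bar x$ minimize $f_\lambda$, and put $v=\eta(\bar x,z)$. Then
$$f_\lambda^\circ(z;v)\le\sum_i\lambda_if_i^\circ(z;v)<0.$$
Let $R$ be a local retraction at $z$ with Lipschitz constant $L$. Since $v\in T_X(z)$,
$$\|R(x+tv)-(x+tv)\|\le(1+L)\operatorname{dist}(x+tv,X)=o(t)$$
as $x\to z$ in $X$ and $t\downarrow0$. Hence, for some $\sigma>0$, all $x\in X$ near $z$, and all small $t\ge0$,
$$f_\lambda(R(x+tv))\le f_\lambda(x)-\sigma t,\qquad\|R(x+tv)-x\|\le L\|v\|t.$$
After rescaling $t$, we see that $z$ is regular. Thus (A3) holds. □

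Here $\eta$ need not be open, continuous, affine, or skew, and $X$ need not be convex or contractible. We close with two examples on the assumptions.

**Example 3.1.** The number $l-1$ in (A3) cannot be lowered. On a Euclidean space of dimension $n$, let
$$f_i(x)=(\|x\|^2-1)^2+\langle a_i,x\rangle.$$
A critical point of $f_\lambda$ with $\|x\|\ge1$ is a global minimizer. Indeed, replacing $\|x\|^2-1$ by its positive part gives a convex minorant with the same value and gradient there. For $\|x\|<1$, the Hessian $4(\|x\|^2-1)I+8xx^{T}$ has at least $n-1$ negative eigenvalues. Thus Theorem 3.1 applies for all $a_i$ when $n\ge l$.

Now take $X=e^\perp\subseteq\mathbb R^l$, so that $n=l-1$, and let $a_i=e_i-e/l$. All nonminimal critical points have Morse index at least $l-2$. For a unit vector $x$, we have $f(x)+f(-x)=0$. However, $f(z)\le0$ is impossible: summing the components gives $\|z\|=1$, and then $z\le0$ and $z\in e^\perp$ give $z=0$. By Theorem 2.1, $f$ is not universally solvable.

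**Example 3.2.** In Corollary 3.1, (A1) cannot be replaced by coercivity of the family. On the open unit disk, put
$$f(u,v)=(v+u-u^2,\ v-u-u^2),\qquad k(u,v)=\tfrac12(1+u,\ 1-u).$$
At $z=(u,v)$, we have $f_{k(z)}(z)=v>-1$. On the other hand, $f_{k(z)}\le-17/16$ at one of the two points $(\pm3/4,-1/2)$. So $C_k$ is coercive and VOP has no solution.

Transport the problem to $X=\mathbb R^2$ by a diffeomorphism. The Jacobian $Df$ is everywhere invertible, so the invexity inequalities hold with $\eta(x,z)=Df(z)^{-1}(f(x)-f(z))$.

## References

1. Gutiérrez, C., and López, R., *On the Existence of Weak Efficient Solutions of Nonconvex Vector Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 185, pp. 880–902, 2020.
2. Lee, G. M., Kim, D. S., and Kuk, H., *Existence of Solutions for Vector Optimization Problems*, Journal of Mathematical Analysis and Applications, Vol. 220, pp. 90–98, 1998.
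3. Ansari, Q. H., and Yao, J. C., *On Nondifferentiable and Nonconvex Vector Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 106, pp. 475–488, 2000.
4. Santos, L. B., Rojas-Medar, M., Ruiz-Garzón, G., and Rufián-Lizana, A., *Existence of Weakly Efficient Solutions in Nonsmooth Vector Optimization*, Applied Mathematics and Computation, Vol. 200, pp. 547–556, 2008.
5. Wu, X. K., Chen, J. W., and Zou, Y. Z., *Nonemptiness and Compactness of Solutions Set for Nondifferentiable Multiobjective Optimization Problems*, Journal of Applied Mathematics, Article 647489, 2011.
6. Eichfelder, G., *Variable Ordering Structures in Vector Optimization*, Springer, Berlin, Germany, 2014.
7. Bao, T. Q., Mordukhovich, B. S., Soubeyran, A., and Tammer, C., *Vector Optimization with Domination Structures: Variational Principles and Applications*, arXiv:2102.08195, 2021.
8. Luc, D. T., Sarabi, E., and Soubeyran, A., *Existence of Solutions in Variational Relation Problems without Convexity*, Journal of Mathematical Analysis and Applications, Vol. 364, pp. 544–555, 2010.
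9. Chandrasekaran, V., Duff, T., Rodriguez, J. I., and Shu, K., *Lagrangian Dual Sections: A Topological Perspective on Hidden Convexity*, arXiv:2510.06112, 2025.
10. Zălinescu, C., *A Critical View on Invexity*, Journal of Optimization Theory and Applications, Vol. 162, pp. 695–704, 2014.
11. Mertens, J. F., *Stable Equilibria: A Reformulation, Part I*, Mathematics of Operations Research, Vol. 14, pp. 575–625, 1989.
12. Govindan, S., and Wilson, R., *Metastable Equilibria*, Mathematics of Operations Research, Vol. 33, pp. 787–820, 2008.
13. Holsztyński, W., *Universal Mappings and Fixed Point Theorems*, Bulletin de l'Académie Polonaise des Sciences, Vol. 15, pp. 433–438, 1967.
14. Cellina, A., *Approximation of Set Valued Functions and Fixed Point Theorems*, Annali di Matematica Pura ed Applicata, Vol. 82, pp. 17–24, 1969.
15. Fan, K., *Minimax Theorems*, Proceedings of the National Academy of Sciences of the USA, Vol. 39, pp. 42–47, 1953.
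16. Browder, F. E., *The Fixed Point Theory of Multi-Valued Mappings in Topological Vector Spaces*, Mathematische Annalen, Vol. 177, pp. 283–301, 1968.
17. Hatcher, A., *Algebraic Topology*, Cambridge University Press, Cambridge, England, 2002.
18. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., and Wagner, U., *Extendability of Continuous Maps Is Undecidable*, Discrete and Computational Geometry, Vol. 51, pp. 24–66, 2014; arXiv:1302.2370.
19. Degiovanni, M., and Marzocchi, M., *A Critical Point Theory for Nonsmooth Functionals*, Annali di Matematica Pura ed Applicata, Vol. 167, pp. 73–100, 1994.
20. Górniewicz, L., Granas, A., and Kryszewski, W., *On the Homotopy Method in the Fixed Point Index Theory of Multi-Valued Mappings of Compact Absolute Neighborhood Retracts*, Journal of Mathematical Analysis and Applications, Vol. 161, pp. 457–473, 1991.
21. Clarke, F. H., *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, Pennsylvania, 1990.
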